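\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\acrit}{\alpha_{\mathrm{crit}}}
\newcommand{\aimp}{\alpha_{\mathrm{imp}}}
\newcommand{\psat}{P(\mathrm{SAT})}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Ent}{Ent}

\title{\bf Flexible Random CSPs Have Second-Order Transitions\\ Unless Implications Percolate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Winer and Herderschee predicted that the probability $\psat$ of satisfying an overconstrained spherical perceptron has a second-order transition: its logarithm is quadratic in the excess density. We prove this law for a broad class of sparse random constraint satisfaction problems (CSPs) on finite domains, which we call flexible. The class contains every Boolean CSP with no constant solution and no unsatisfiable tree, and homomorphism to any connected loopless graph with an edge. Each flexible CSP has an explicit, possibly infinite, density $\aimp$ at which implications percolate. We show that $\psat$ is exponentially small beyond a threshold sequence, that this threshold is asymptotically at most $\aimp$, and that the transition is never first order. If the threshold stays away from $\aimp$, then $\log\psat=-\Theta(N\eps^2)$ for $N$ variables, uniformly for excess densities $\eps$ from order $N^{-1/2}$ to one. This covers $k$-SAT and exact cover for $k\ge3$, and $q$-coloring for $q\ge3$. For homomorphism to a connected loopless graph $H$ with an edge, the transition is second order exactly when $H$ is not bipartite.
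\end{abstract}

\tableofcontents

\section{Introduction}

A random constraint satisfaction problem (CSP) has $N$ variables and $M$ independently drawn constraints. The probability $\psat$ that it has a solution falls as the density $\alpha=M/N$ grows. Most work on random CSPs asks where it falls. Winer and Herderschee \cite{WH} asked how small it is beyond that point.

They evaluated $\psat=\lim_{n\to0}\overline{Z^n}$, where $Z$ measures the solution set, with a new replica ansatz. For the spherical perceptron they found $\log\psat\sim-N(\alpha-\acrit)^2$, a \emph{second-order} transition. For the ground state of the $p$-spherical model they found a linear law instead. They left the reason for the difference open, and proposed general CSPs as a further target. A third behavior is known rigorously: in random 2-SAT the law is cubic \cite{BBCKW}.

This paper studies what decides the order for sparse CSPs on finite domains. In a large class of them, we show that only one mechanism can prevent a second-order transition, and that it can act only at a density read off from a finite matrix. The proof uses no replica ansatz, and does not need to know where the threshold is.

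We work in the general model of Refs.~\cite{Molloy,CD}. A \emph{template} consists of a domain $[q]$, an arity $k\ge2$, and a family $\mathcal R$ of relations $R\subseteq[q]^k$ with probabilities $w_R>0$. Relations of smaller arity can be padded with unused coordinates. A \emph{random constraint} places a relation drawn from $w$ on a uniformly random ordered $k$-tuple of distinct variables. Let $P_{N,M}$ be the probability that $M$ independent random constraints on $N$ variables are satisfiable, and put
\begin{equation}
\acrit(N)=\max\{M/N:\ P_{N,M}\ge 1/N\}.
\end{equation}
We use the level $1/N$ because short unsatisfiable cycles can keep $P_{N,M}$ away from one at every positive density.

Call a nonempty set $A\subseteq[q]$ \emph{self-supporting} if, for every $R\in\mathcal R$, position $i$ and value $a\in A$, some tuple of $R\cap A^k$ has $a$ in position $i$. A \emph{tree} is an instance whose variable--constraint incidence graph is a tree. When one variable is chosen as root, the \emph{depth} of a variable is the number of constraints between it and the root, and the \emph{height} is the largest depth. A template is \emph{flexible} if:
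\begin{itemize}
\item[(F1)] no constant tuple lies in every relation;
\item[(F2)] $[q]$ is self-supporting;
\item[(F3)] for some $L\ge1$, every self-supporting $A$ and every $a\in[q]$, each rooted tree of height at most $L$ has a solution in which the root equals $a$ and all variables of depth $L$ lie in $A$.
\end{itemize}
A template with a constant solution is always satisfiable, and one with an unsatisfiable tree has threshold zero. \emph{Every other Boolean template is flexible.} So is every other template that is closed under renaming the values in one coordinate. Hypergraph coloring is flexible, and so is homomorphism to a connected loopless graph with an edge. Appendix~\ref{app} checks these claims.

Next we measure how far the value of one variable propagates. A \emph{step} is a triple $s=(R,i,j)$ with $i\ne j$. It sends a set $B\subseteq[q]$ to $s(B)=\{x_j:x\in R,\ x_i\in B\}$. On the nonempty proper subsets of $[q]$, define
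\begin{equation}
\Pi(B,B')=\sum_{s=(R,i,j):\ s(B)=B'}w_R,
\qquad
\aimp=\frac1{\text{spectral radius of }\Pi}\in(0,\infty].
\end{equation}
This is the density at which chains of implications percolate. It equals $1$ for 2-SAT and $1/2$ for 2-coloring, and it is infinite for 3-SAT and 3-coloring.

\begin{theorem}\label{thm:main}
Fix a flexible template, and write $\alpha=M/N$.
\begin{itemize}
\item[(a)] For large $N$, $\acrit(N)$ is bounded away from $0$ and $\infty$, and $\limsup\acrit(N)\le\aimp$. There is a constant $C$, and for each $\eps\in(0,1]$ a constant $c_\eps>0$, such that for large $N$
\begin{align*}
P_{N,M}&\ge c_\eps&&\text{if }\alpha\le\acrit(N)-\eps,\\
e^{-C\eps^2N}\le P_{N,M}&\le e^{-c_\eps N}&&\text{if }M=\lceil(\acrit(N)+\eps)N\rceil .
\end{align*}
\item[(b)] Suppose that $\limsup\acrit(N)<\aimp$, as is automatic when $\aimp=\infty$. Then there are numbers $\alpha_N=\acrit(N)+o(1)$ and constants $c,C>0$ such that, for large $N$ and all $\alpha\le\alpha_N+1$,
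\begin{equation}\label{eq:main}
c\,e^{-CN(\alpha-\alpha_N)_+^2}\ \le\ P_{N,M}\ \le\ C\,e^{-cN(\alpha-\alpha_N)_+^2}.
\end{equation}
\end{itemize}
\end{theorem}

Random 2-SAT shows that the hypothesis in (b) cannot be dropped. Equation~\eqref{eq:main} also confirms, for these models, a finite-size picture suggested in Ref.~\cite{WH}: it takes order $\sqrt N$ constraints beyond $\alpha_NN$ to make $\psat$ small.

\begin{corollary}\label{cor}
\begin{itemize}
\item[(a)] The law \eqref{eq:main} holds for $k$-SAT, NAE-$k$-SAT, $k$-XORSAT, exact cover (positive 1-in-$k$ SAT) and $k$-uniform hypergraph $q$-coloring, for all $k\ge3$ and $q\ge2$. It holds for every Boolean template with no constant solution in which each pair of coordinates of each relation takes all four values. It holds for $(2+p)$-SAT when $p\ge0.76$.
\item[(b)] Let $H$ be a connected loopless graph with an edge, and consider homomorphisms from a random graph to $H$. If $H$ is not bipartite, then \eqref{eq:main} holds. If $H$ is bipartite, it fails: $\acrit(N)\to1/2$, and $\liminf N^{-1}\log\psat\ge-C\eps^3$ at density $1/2+\eps$ for small $\eps>0$.
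\item[(c)] For $k$-SAT and NAE-$k$-SAT with $k\ge3$, and graph $q$-coloring with $q\ge3$, the sequence $\acrit(N)$ has a limit $\acrit$. The limiting exponent $p(\alpha)=\lim N^{-1}\log\psat$ of Ref.~\cite{BGT} satisfies $-C\eps^2\le p(\acrit+\eps)\le-c\eps^2$ for $0<\eps<1$.
\end{itemize}
\end{corollary}

The dividing line in (b) is the one that Hell and Ne\v set\v ril \cite{HN} found between NP-complete and polynomial-time homomorphism problems.

Sharp thresholds for many of these models go back to Refs.~\cite{Friedgut,AF,HM}, whose methods give no exponential bounds. Bayati, Gamarnik and Tetali \cite{BGT} proved that $p(\alpha)$ exists for the three models in (c), and conjectured exponential decay above the threshold. For $k$-SAT, Carenini \cite{Carenini} and OpenAI \cite{OpenAI} recently proved that the threshold converges; see Ref.~\cite{Gamarnik} for an exposition. Ref.~\cite{OpenAI} also obtains linear variance for the first unsatisfiable time in 3-SAT. The deletion estimates of Refs.~\cite{OpenAI,Panchenko} identify the $k$-SAT threshold with the onset of a linear number of violated clauses, which gives exponential decay by bounded differences. To our knowledge, these works do not determine the order of the transition. For Ising spin glasses, Ref.~\cite{CGKLM} shows that the upper-tail rate of the ground state is quadratic exactly when there is an external field. The ``order'' in Ref.~\cite{MZKST} is a different notion, which refers to continuity of the backbone.

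Our proof lets constraints arrive over time and studies the moment $T$ when satisfiability is lost. We take from Refs.~\cite{OpenAI,Panchenko} the plan of bounding the effect of a local change on $T$ through a waiting time. By itself, that bounds the chance that one constraint lowers $T$ by $h$ only by $O(1/h)$. The main new estimate improves this to $O(h^{-3}+1/N)$, and holds under an exponential tilt toward rare satisfiable instances. To get it, we cut out a tree around the constraint and show that only a bounded number of its boundary values need to be preserved. This step adapts the robust sunflower and spread arguments of Refs.~\cite{Rossman,ALWZ}. Below $\aimp$, a bounded number of boundary values cannot influence the root, so a solution can be repaired inside the tree. The lower bound in \eqref{eq:main} is a large-deviation version of Wilson's argument with irrelevant clauses \cite{Wilson}.

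Section~\ref{sec:life} sets up the process and proves the waiting-time bound. Section~\ref{sec:repair} contains the repair argument. Section~\ref{sec:order} deduces Theorem~\ref{thm:main}, and Appendix~\ref{app} proves Corollary~\ref{cor}.

\section{The Lifetime of a Random CSP}\label{sec:life}

In this section we express $\psat$ as the tail of a hitting time and collect two basic estimates. From now until the appendix, the template is flexible.

\subsection{Converting to a hitting time}

Fix $0<\alpha_0<\bar\alpha<\infty$ and put $\bar t=(\bar\alpha-\alpha_0)N$. A \emph{timed constraint} is a constraint together with a time in $[0,\bar t]$. For a set $V$ of variables with $N/2\le|V|\le2N$, let $G_V$ be the Poisson process of timed constraints in which relation $R$ appears on each ordered tuple of distinct variables with intensity
\begin{equation}
\frac{w_R}{(N)_k}\,\big(\alpha_0N\,\delta_0(dt)+dt\big),\qquad (N)_k=N(N-1)\cdots(N-k+1).
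\end{equation}
Write $G=G_{[N]}$.

Let $F$ be any finite collection of timed constraints. The \emph{lifetime} of an assignment is the earliest time of a constraint that it violates, or $\bar t$ if there is none. Let $T(F)$ be the largest lifetime of any assignment. Put $\bar P(m)=\E P_{N,\mathrm{Poisson}(m)}$. Then
\begin{equation}\label{eq:poisson}
\bar P(\alpha_0N+t)=\Prob(T(G)\ge t)\quad(0<t\le\bar t),\qquad P_{N,M}\le2\bar P(M).
\end{equation}
The inequality holds because $M$ is a median of $\mathrm{Poisson}(M)$.

The \emph{cost} of a collection $F'$ in $F$ is $T(F)-T(F+F')\ge0$. A \emph{side condition} $\phi$ is a deterministic finite collection of timed constraints with arbitrary relations. It may use auxiliary variables outside $V$. We write $\supp\phi$ for the variables of $V$ that it uses.

Throughout, $N^{-1/2}\le\lambda\le1$, and
\begin{equation}
\Xi_{|V|}=\E e^{\lambda T(G_V)} .
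\end{equation}
This is nonincreasing in $|V|$, and it bounds $\E e^{\lambda T(G_V+\phi)}$ for every $\phi$. Constants $c,C>0$ may depend on the template, on $\alpha_0,\bar\alpha$, and on a moment order $r$ when one is present. They never depend on $N,\lambda,h,V$ or $\phi$. We always take $N$ large.

\subsection{The cost of one constraint}

For $F=G_V+\phi$, let $\gamma(F;h)$ be the probability, given $F$, that a random constraint on $V$ placed at time $0$ has cost at least $h$.

\begin{lemma}\label{lem:wait}
For $0<h\le1/\lambda$ and each integer $r\ge1$,
\[
\E\big[e^{\lambda T(F)}\gamma(F;h)^r\big]\le C_r\,h^{-r}\,\Xi_{|V|}.
\]
\end{lemma}

\begin{proof}
Write $T=T(F)$. For $t<\bar t$, let $\kappa_t$ be the probability that a random constraint has no common solution with the constraints of $F$ up to time $t$. This process is adapted, nondecreasing and right-continuous. We have $\gamma(F;h)=\kappa_{T-h}$ if $T\ge h$, and $\gamma(F;h)=0$ otherwise.

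Fix $\delta\in(0,1]$, and let $\tau$ be the first time that $\kappa_t\ge\delta$, or $\bar t$ if there is none. Then $\tau\le T$, and $\gamma\ge\delta$ implies $T-\tau\ge h$. Constraints of $G_V$ arrive at a rate of at least some $c_0>0$. Given the past at time $\tau$, the wait $T-\tau$ is therefore dominated by an exponential variable of rate $c_0\delta$. If $c_0\delta\ge2/h$, then $c_0\delta\ge2\lambda$, and
\[
\E[e^{\lambda T};\gamma\ge\delta]\le2e^{-c_0\delta h/2}\,\E e^{\lambda\tau}\le2e^{-c_0\delta h/2}\,\Xi_{|V|}.
\]
For smaller $\delta$, bound the left side by $\Xi_{|V|}$. Now integrate against $r\delta^{r-1}d\delta$.
\end{proof}

The next lemma lets us remove a few variables at little expense.

\begin{lemma}\label{lem:size}
For $N/2\le m<N$, we have $\Xi_m\le(1+C\sqrt\lambda)\,\Xi_{m+1}$.
\end{lemma}

\begin{proof}
Let $|V|=m+1$ and $f=e^{\lambda T}$. For a random constraint $e$ at time $0$, Lemma~\ref{lem:wait} gives
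\begin{equation}\label{eq:one}
\E[f(G_V)-f(G_V+e)]\le\lambda\int_0^{1/\lambda}\min(1,C/h)\,dh\ \Xi_{m+1}\le C\sqrt\lambda\,\Xi_{m+1}.
\end{equation}
Fix $v\in V$, and let $d\le C$ be the total intensity of the constraints containing $v$. Form $G^u$ by multiplying their intensity by $u\in[0,1]$. Then
\[
-\frac{d}{du}\E f(G^u)=d\cdot\E[f(G^u)-f(G^u+e_v)],
\]
where $e_v$ is a random timed constraint containing $v$. The difference inside the expectation is nonnegative, and it can only grow if $e_v$ is moved to time $0$. The law of $G^u$ has density at most $e^d$ with respect to that of $G_V$. By symmetry among the variables, the right side is at most $de^d$ times the left side of \eqref{eq:one}. Integrate over $u$.
\end{proof}

\section{Repairing a Solution}\label{sec:repair}

We now improve the tail $1/h$ of Lemma~\ref{lem:wait}. We first show that many small trees can usually be attached to an instance at low cost. We then show that, when a given set of trees is attached, few of their root values matter. Finally we apply this to the neighborhood of a new constraint. Only that last step needs $\bar\alpha<\aimp$. In this section $N/2\le|V|\le N$.

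\subsection{Cheap values}

Let $\mathcal T$ be the rooted tree of height $q$ in which each variable of depth less than $q$ has one child constraint for each pair $(R,i)$, and occupies position $i$ in it. Let $|\mathcal T|$ be its number of variables.

\begin{lemma}\label{lem:tree}
If $\mathcal T$ has a solution with all values in $S\subseteq[q]$, then $S$ contains a self-supporting set. This holds for any template.
\end{lemma}

\begin{proof}
Let $S_0=S$. Let $S_{m+1}$ consist of the $a\in S_m$ such that, for every $(R,i)$, some tuple of $R\cap S_m^k$ has $a$ in position $i$. The sequence stabilizes within $q$ steps, so $S_q$ is empty or self-supporting. By induction on $m$, all variables of depth at most $q-m$ have values in $S_m$. The root shows that $S_q\neq\emptyset$.
\end{proof}

A random \emph{stub} of type $(R,i,a)$ is a constraint at time $0$ on $k-1$ independent uniform variables of $V$. It requires that their values, with $a$ inserted in position $i$, form a tuple of $R$. Put $\eta=1/(2q|\mathcal T|)$. A value $a$ is \emph{$h$-cheap} for $F$ if, for every $(R,i)$, a random stub of type $(R,i,a)$ has cost at least $h$ in $F$ with probability at most $h^{-\eta}$. A set is $h$-cheap if all its elements are.

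\begin{lemma}\label{lem:cheap}
Let $F=G_V+\phi$ with $|\supp\phi|\le N/4$. For $1\le h\le1/\lambda$ and each $r\ge1$,
\[
\E\big[e^{\lambda T(F)};\ \text{no self-supporting set is $h$-cheap for $F$}\big]\le C_r\,h^{-r}\,\Xi_{|V|}.
\]
\end{lemma}

\begin{proof}
Build a random gadget $\Gamma$, with all constraints at time $0$. Start from a copy of $\mathcal T$ on new variables. For each of its variables $y$ and each triple $(R,i,a)$, add a \emph{pendant} constraint with relation $R$, with $y$ in position $i$, and with an independent random tuple of distinct variables of $V$ in the other positions. Let $\beta$ be the probability, given $F$, that $\Gamma$ has cost at least $h$.

Suppose that no self-supporting set is $h$-cheap. For each value $a$ that is not cheap, choose a type $(R,i,a)$ that witnesses this. Since $h\le\sqrt N$, such a stub still costs at least $h$ with probability at least $h^{-\eta}/2$ when its variables are required to be distinct. So with probability at least $(h^{-\eta}/2)^{q|\mathcal T|}$, for every $y$ and every such $a$, setting $y=a$ turns a pendant constraint into a stub of cost at least $h$. By Lemma~\ref{lem:tree}, every solution of $\mathcal T$ uses a value that is not cheap. Thus $\beta\ge ch^{-1/2}$. It is therefore enough to prove, for every $r$, that
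\begin{equation}\label{eq:beta}
\E[e^{\lambda T(F)}\beta^r]\le C_r\,h^{-r}\,\Xi_{|V|}.
\end{equation}

Take $r$ independent copies of $\Gamma$, and list the $b$ constraints of each in a fixed order. For $s\in\{0,\dots,b\}^r$, let $F_s$ be $F$ together with the first $s_i$ constraints of copy $i$, for each $i$. Put $h'=h/(2br)$, and choose $s$ to maximize $T(F_s)+h'\sum_is_i$. Comparison with $s=0$ gives $T(F_s)\ge T(F)-h/2$. If every copy has cost at least $h$ in $F$, then no copy is complete in $F_s$. By maximality, the next constraint $e_i$ of each copy then has cost at least $h'$ in $F_s$. Since $\lambda h\le1$, the left side of \eqref{eq:beta} is at most $C\sum_sX_s$, where $s$ now runs over $\{0,\dots,b-1\}^r$ and
\[
X_s=\E\big[e^{\lambda T(F_s)};\ \text{each of $e_1,\dots,e_r$ has cost at least $h'$ in $F_s$}\big].
\]

Fix $s$. Let $Y$ be the set of all new variables, and let $F^+=G_{V\cup Y}+\phi$. We bound $X_s$ by finding copies of the partial gadgets inside $F^+$. The $m$ constraints of $F_s$ that lie inside $Y$ form a forest on $Y$ with $p=|Y|-(k-1)m$ components. The variables of $Y$ used by $e_1,\dots,e_r$ lie in distinct components. Extend them to a set $Y_0$ with one variable in each component.

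For an injection $\iota:Y\to(V\cup Y)\setminus\supp\phi$, let $\mathcal E_\iota$ be the event that the constraints of $G_{V\cup Y}$ meeting $\iota(Y)$ are exactly the following, all at time $0$:
\begin{itemize}
\item the images of the $m$ forest constraints;
\item for each $y$ and $(R,i)$, as many pendant constraints at $\iota(y)$ as $F_s$ has at $y$, with their other variables outside $\iota(Y)$.
\end{itemize}
Then $\Prob(\mathcal E_\iota)\ge cN^{-(k-1)m}$. Given $\mathcal E_\iota$, the instance $F^+$ has the law of $F_s$, up to a relabeling that fixes $\phi$. Summing over the at least $cN^{|Y|}$ injections gives
\[
cN^pX_s\le\E\Big[e^{\lambda T(F^+)}\sum_\iota\mathbf 1_{\mathcal E_\iota}\prod_{i=1}^r\Prob\big(\text{the image of $e_i$ costs at least $h'$}\mid F^+\big)\Big].
\]
On $\mathcal E_\iota$, all variables of $\iota(Y)$ have bounded degree. So each choice of $\iota|_{Y_0}$ extends in at most $C$ ways to an injection for which $\mathcal E_\iota$ holds. Each $e_i$ uses its own variables of $Y_0$, and its remaining variables are random. Summing over $\iota|_{Y_0}$ therefore bounds the inner sum by $CN^p\gamma(F^+;h')^r$. Lemma~\ref{lem:wait} now gives \eqref{eq:beta}.
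\end{proof}

A \emph{probe} is a rooted tree of timed constraints from $\mathcal R$, of height at most $L+1$, with a value imposed on its root at time $0$. Its variables of depth at most $L$ are new. Its variables of depth $L+1$, called \emph{feet}, are drawn independently and uniformly from $V$. The feet are the only random part. Put $\zeta=\eta/4$ and $p_0=2^{-q-1}$.

\begin{lemma}\label{lem:probe}
Let $F=G_V+\phi$ with $|\supp\phi|\le N/8$, and let $1\le h\le1/\lambda$. Let $W$ be a list of independent probes with fixed shapes and root values, and with at most $h^\zeta$ feet in total. For each $r\ge1$,
\[
\E\big[e^{\lambda T(F)};\ \Prob(W\text{ has cost less than }h\mid F)<p_0\big]\le C_r\,h^{-r}\,\Xi_{|V|}.
\]
\end{lemma}

\begin{proof}
We may assume that $h$ is large and that $W$ has a foot. For each self-supporting set $A$, take an independent copy $W_A$ of $W$. By (F3), we can assign its new variables so that the roots have their values, the constraints among new variables hold, and the variables of depth $L$ lie in $A$. The bottom constraints, moved to time $0$, become a list $Q_A$ of at most $h^\zeta$ independent stubs with values in $A$. The cost of $W_A$ is at most that of $Q_A$.

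The cheap values may change as stubs are added, so we draw from the lists adaptively. Start from $F$. If no self-supporting set is $\sqrt h$-cheap for the current instance, stop and say that we are \emph{stuck}. Otherwise take the first such set $A$, and add the next unused stub of $Q_A$. If this stub costs at least $\sqrt h$, stop and \emph{fail}. If not, and $Q_A$ is now exhausted, stop and \emph{succeed}.

There are at most $2^qh^\zeta$ rounds. Given $F$, we fail with probability at most $2^qh^{\zeta-\eta/2}\le1/4$. Unless we fail, the total cost is at most $2^qh^{\zeta+1/2}<h$. Success therefore implies that some $W_A$ has cost less than $h$ in $F$. On the event in the statement, this has conditional probability at most $2^qp_0=1/2$. So on that event we get stuck with conditional probability at least $1/4$.

A stuck instance $F'$ has $T(F')\ge T(F)-h$. It consists of $F$ and a prefix of each list. There are at most $(h^\zeta+1)^{2^q}$ choices of the prefix lengths, and for each fixed choice the prefixes are independent of $G_V$. Condition on them and apply Lemma~\ref{lem:cheap} at level $\sqrt h$. The expectation in the statement is at most $C_{r'}(h^\zeta+1)^{2^q}h^{-r'/2}\,\Xi_{|V|}$ for every $r'$.
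\end{proof}

\subsection{Few root values matter}

Fix $D$ probe shapes without root values, and let $\omega_1,\dots,\omega_D$ be their independent tuples of feet. For $J\subseteq[D]$ and a partial assignment $g\in[q]^J$, write $G_V+g$ for $G_V$ together with the probes $i\in J$, with root values $g_i$. Put $T(g)=T(G_V+g)$. Restricting $g$ can only increase $T(g)$.

Call $a\in[q]^D$ \emph{$(K,h)$-loose} if there is a set $U\subseteq[D]$ with $|U|\le K$ such that
\begin{equation}\label{eq:loose}
T(a')\ge T(a)-h\quad\text{for every $a'\in[q]^D$ that agrees with $a$ on $U$.}
\end{equation}
Otherwise call $a$ \emph{$(K,h)$-rigid}.

\begin{lemma}\label{lem:few}
Let $K=\lceil24/\zeta\rceil$. For every $\Lambda$ there is a constant $C_\Lambda$ with the following property. If $2\le h\le1/\lambda$ and the $D$ shapes have at most $\Lambda\log h$ variables in total, then
\[
\E\max_{a\ (K,h)\text{-rigid}}e^{\lambda T(a)}\le C_\Lambda\,h^{-3}\,\Xi_{|V|},
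\]
where an empty maximum is zero.
\end{lemma}

It will matter that $K$ does not depend on $\Lambda$.

\begin{proof}
We may assume that $h$ is large in terms of $\Lambda$. Put
\[
h'=\frac h{D+1},\qquad n=\lceil h^{\zeta/2}\rceil,\qquad z=h^{\zeta/4}.
\]
For $J'\subseteq[D]$ and $g'\in[q]^{J'}$, let $W(g')$ consist of $n$ fresh independent copies of each probe $i\in J'$, with root value $g'_i$. It has at most $(h')^\zeta$ feet. Call $g\in[q]^J$ \emph{brittle} if, for some $g'$, the list $W(g')$ has cost less than $h'$ in $G_V+g$ with conditional probability less than $p_0$. This property depends only on $G_V$ and $\omega_J$. There are at most $(q+1)^{2D}$ pairs $(g,g')$, which is at most a fixed power of $h$. Lemma~\ref{lem:probe} with large $r$ gives
\begin{equation}\label{eq:brittle}
\E\sum_{g\text{ brittle}}e^{\lambda T(g)}\le C_\Lambda\,h^{-3}\,\Xi_{|V|}.
\end{equation}

Call $b\in[q]^J$, with $J\ne\emptyset$, \emph{critical} if every proper restriction $g$ of $b$ is not brittle and satisfies $T(g)\ge T(b)+h'$. This too depends only on $G_V$ and $\omega_J$. We claim that for every $J_*\subsetneq J$ and all values of the conditioning variables,
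\begin{equation}\label{eq:spread}
\Prob(b\text{ is critical}\mid G_V,\omega_{J_*})\le z^{-|J\setminus J_*|}.
\end{equation}

Suppose not. Among all sets $J_0$ with $J_*\subseteq J_0\subseteq J$ and all extensions $\omega_{J_0}$ of $\omega_{J_*}$, maximize
\[
z^{|J\setminus J_0|}\,\Prob(b\text{ is critical}\mid G_V,\omega_{J_0}).
\]
The maximum exceeds one, so $J'=J\setminus J_0$ is nonempty. Let $p>0$ be the conditional probability at the maximizer. By maximality, fixing $s$ further coordinates raises it to at most $pz^s$.

Draw $n$ independent copies of $\omega_i$ for each $i\in J'$. Let $X$ count the ways of choosing one copy for each $i$ so that $b$ becomes critical. Then $\E X=pn^{|J'|}$. Sorting pairs of choices by the set $S$ of coordinates on which they agree gives
\[
\E X^2\le\sum_{S\subseteq J'}n^{2|J'|-|S|}p^2z^{|S|}=(\E X)^2(1+z/n)^{|J'|}.
\]
Hence $\Prob(X>0)\ge1-Dz/n>1-p_0$. When $X>0$, the list $W(b|_{J'})$ has cost at least $h'$ in $G_V+b|_{J_0}$. So $b|_{J_0}$ is brittle, which contradicts $p>0$. This proves \eqref{eq:spread}.

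Let $U$ be the union of the supports of all critical assignments. If $|U|>K$, we can list $m\le K+1$ critical assignments, each adding new coordinates, and stop when their union first has more than $K$ elements. At any stage there are at most $(q+1)^K(qD)^s$ choices for an assignment that adds $s$ coordinates. By \eqref{eq:spread}, each is critical with conditional probability at most $z^{-s}$, given $G_V$ and the feet in the previous union. An integer $s$ has at most $2^s$ compositions, and $2qD/z\le h^{-\zeta/8}$. Therefore
\begin{equation}\label{eq:U}
\Prob(|U|>K\mid G_V)\le(q+1)^{K(K+1)}\sum_{s>K}(2qD/z)^s\le Ch^{-3}.
\end{equation}

Finally, suppose that $|U|\le K$ and that $a$ is rigid. Some $a'$ agrees with $a$ on $U$ and has $T(a')<T(a)-h$. Put $\tilde T(g)=\max\{T(g),T(a)-h\}$. Starting from $a'$, delete coordinates one at a time, for as long as some deletion increases $\tilde T$ by less than $h'$. We end at a partial assignment $b$ with
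\[
T(b)\le T(a)-h+Dh'<T(a).
\]
So $b$ is not a restriction of $a$. Its support is thus not contained in $U$, and $b$ is not critical. However, every proper restriction $g$ of $b$ has $\tilde T(g)\ge\tilde T(b)+h'$. This gives both $T(g)\ge T(b)+h'$ and $T(g)>T(a)-h$. One of these restrictions must therefore be brittle. We have shown that
\[
\max_{a\text{ rigid}}e^{\lambda T(a)}\le e^{\lambda T(G_V)}\mathbf 1\{|U|>K\}+e^{\lambda h}\sum_{g\text{ brittle}}e^{\lambda T(g)}.
\]
Take expectations and use \eqref{eq:brittle} and \eqref{eq:U}.
\end{proof}

\subsection{The repair}

\begin{proposition}\label{prop:tail}
Suppose that $\bar\alpha<\aimp$. Let $\Delta$ be the cost in $G$ of an independent random constraint $e$ at time $0$. For $2\le h\le1/\lambda$,
\[
\E\big[e^{\lambda T(G)};\ \Delta>h\big]\le C\,(h^{-3}+N^{-1})\,\Xi_N .
\]
\end{proposition}

\begin{proof}
Call a sequence of steps \emph{free} if it maps every singleton onto $[q]$. On a path of constraints with free steps, any two values at the ends extend to a solution. By (F2), steps preserve nonemptiness and send $[q]$ to $[q]$. Weight a sequence by the product of its $w_R$. The nonfree sequences of length $\ell$ then have total weight at most $\sum_{a,B}\Pi^\ell(\{a\},B)$. Since $\bar\alpha<\aimp$, we can fix $\ell$ with
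\begin{equation}\label{eq:subcrit}
\bar\alpha^{\,\ell}\sum_{a,B}\Pi^\ell(\{a\},B)<1 .
\end{equation}

\emph{The exploration.} Fix $e$, and explore $G$ breadth first, using the $k$ variables of $e$ as roots. To \emph{expand} a variable is to reveal all constraints of $G$ that contain it, whatever their times. Cut the path from a root to each discovered variable into consecutive blocks of $\ell$ steps. A variable at which this path completes its $K$th free block is a \emph{gate}. Expand every discovered variable, except those exactly $L+1$ levels below a gate. Stop if a variable is discovered twice, and call this a collision.

Apply the same rule to the Galton--Watson forest in which each variable has $\mathrm{Poisson}(\bar\alpha w_R)$ child constraints of each type $(R,i)$. Let $\Sigma$ be the number of variables discovered. Viewed every $\ell$ levels, this is a branching process whose type is the number of free blocks so far. The type never decreases. By \eqref{eq:subcrit}, the mean number of children of unchanged type is less than one. The size of a bounded number of generations has all exponential moments. By induction over the $K$ types, $\E e^{c\Sigma}<\infty$ for some $c>0$.

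A given shape with $s$ variables occurs in $G$ without a collision with at least $1-s^2/N$ times its Galton--Watson probability. Let $\mathcal B$ be the event that the exploration of $G$ has a collision or discovers more than $\Lambda\log h$ variables. For a suitable constant $\Lambda$,
\[
\Prob(\mathcal B)\le\Prob(\Sigma>\Lambda\log h)+\E\Sigma^2/N\le C(h^{-3}+N^{-1}).
\]
Deleting constraints from an instance outside $\mathcal B$ only prunes the explored forest. So $\mathcal B$ is increasing, while $T$ is decreasing. The Harris inequality for Poisson processes \cite{LP} gives
\begin{equation}\label{eq:harris}
\E[e^{\lambda T(G)};\mathcal B]\le C(h^{-3}+N^{-1})\,\Xi_N .
\end{equation}

Outside $\mathcal B$, condition on the timed shape of the forest and on the labels of the set $I$ of expanded variables. Put $V=[N]\setminus I$. The unexplored constraints form a copy of $G_V$. The subtrees rooted at the gates are probes whose feet are distinct, uniform in $V$, and independent of $G_V$. Independent feet are distinct with probability at least $1/2$, so Lemma~\ref{lem:few} applies at the expense of a factor $2$.

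Let $x$ be an assignment of lifetime $T(G)$, and let $a$ list its values at the gates. Then $T(a)\ge T(G)$. We will show that $\Delta>h$ forces $a$ to be $(K,h)$-rigid.

\emph{The new assignment.} Suppose that $\Delta>h$, so that $T(G)>h$, and that \eqref{eq:loose} holds for a set $U$ of at most $K$ gates. In the incidence graph, consider the union of the paths from the roots to $U$. At most $K-1$ of its nodes have two or more children in this union. Each of these paths has $K$ free blocks with disjoint interiors, so one of the blocks has no such node in its interior. Choose the highest such block on each path. A path to $U$ that enters the interior of a chosen block must run through the whole block. Hence distinct chosen blocks have disjoint interiors, and none lies below a constraint of another.

Now assign the variables from the roots down to the gates. Start with a tuple that satisfies $e$, and extend downward using (F2). At the top of a chosen block, use freeness to satisfy its constraints while giving its bottom variable the same value as $x$. Below that variable, copy $x$. Everywhere else, continue with (F2).

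Each constraint above the gates is now either satisfied or assigned exactly as in $x$. The new gate values $a'$ agree with $a$ on $U$, so $T(a')\ge T(G)-h>0$. Complete the assignment by one that attains $T(a')$. It has lifetime at least $T(G)-h$ in $G+e$, which contradicts $\Delta>h$.

By Lemmas~\ref{lem:few} and \ref{lem:size}, the conditional expectation of $e^{\lambda T(G)}\mathbf 1\{\Delta>h\}$ is thus at most
\[
Ch^{-3}\,\Xi_{N-|I|}\le Ch^{-3}\,e^{C\sqrt\lambda\,\Lambda\log h}\,\Xi_N\le C'h^{-3}\,\Xi_N,
\]
because $\lambda\le1/h$. Average over the forest and add \eqref{eq:harris}.
\end{proof}

\section{The Order of the Transition}\label{sec:order}

We now turn Proposition~\ref{prop:tail} into bounds on $\psat$. We then treat densities above $\aimp$ and assemble the theorem.

\subsection{Why the transition is not first order}

Extra constraints do no harm if they land on unused variables. The next lemma shows that the price of this event is only quadratic.

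\begin{lemma}\label{lem:lower}
Suppose that $M_0/N$ lies in a fixed compact subset of $(0,\infty)$ and that $P_{N,M_0}\ge p$ for a fixed $p>0$. For large $N$ and all integers $x\ge0$,
\[
P_{N,M_0+x}\ge c_p\,e^{-Cx^2/N},
\]
where $C$ does not depend on $p$.
\end{lemma}

\begin{proof}
A constraint is \emph{isolated} if it shares no variable with another. The \emph{body} of an instance is the ordered list of its other constraints. It determines satisfiability. Consider a possible body $F$ with $m$ constraints on $N-s$ variables, and let $\pi(F)$ be the probability of drawing this list in $m$ draws. An instance with $M$ constraints has body $F$ with probability
\[
\binom Mm\,\pi(F)\,\frac{(s)_{k(M-m)}}{(N)_k^{\,M-m}} .
\]
At $M=M_0$, there are $Y=M_0-m$ isolated constraints and $X=s-kY$ unused variables. Passing to $M_0+x$ multiplies the probability by
\begin{equation}\label{eq:ratio}
\prod_{i=1}^x\frac{M_0+i}{Y+i}\cdot\frac{(X-k(i-1))_k}{(N)_k}.
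\end{equation}

With $\alpha=M_0/N$, we have $\E X=Ne^{-k\alpha}+O(1)$ and $\E Y=M_0e^{-k^2\alpha}+O(1)$. Resampling one constraint changes $X$ and $Y$ by a bounded amount, so both variances are $O(N)$. For a suitable $A=A(p)\ge1$, with probability at least $p/2$ the body is satisfiable and both counts are within $A\sqrt N$ of their means.

For such a body and $x\le cN$, the $i$th factor in \eqref{eq:ratio} is at least $\exp(-C(A\sqrt N+i)/N)$. The product is then at least $\exp(-CA^2-2Cx^2/N)$, as required. For $x>cN$, apply Jensen's inequality to a uniformly random assignment. It gives $P_{N,M_0+x}\ge q^{-k(M_0+x)}\ge e^{-C'x^2/N}$.
\end{proof}

\subsection{The quadratic law}

\begin{proposition}\label{prop:quad}
For each $\bar\alpha\in(0,\aimp)$ there are constants $c,C>0$ and numbers $\alpha_N\in[c,\bar\alpha]$ such that, for large $N$, the lower bound in \eqref{eq:main} holds for all $M$, and the upper bound holds for all $M\le\bar\alpha N$.
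\end{proposition}

\begin{proof}
Choose $\alpha_0>0$ with $2\alpha_0<\min\{\bar\alpha,1/(k(k-1))\}$. We use Wu's modified logarithmic Sobolev inequality \cite{Wu}. For a positive integrable function $f$ of a Poisson process $G$ with intensity $\mu$, it gives
\[
\Ent f:=\E[f\log f]-\E f\log\E f\le\E\int\frac{(f(G+e)-f(G))^2}{f(G)}\,\mu(de).
\]
Take $f=e^{\lambda T}$ with $T=T(G)$. The total intensity is $\bar\alpha N$, and moving $e$ to time $0$ can only increase its cost. By Proposition~\ref{prop:tail} and $\lambda^2\ge1/N$,
\[
\Ent f\le\bar\alpha N\,\E[f\min(1,\lambda\Delta)^2]
=2\bar\alpha N\lambda^2\int_0^{1/\lambda}h\,\E[f;\Delta>h]\,dh\le CN\lambda^2\,\E f .
\]

We continue with Herbst's argument. The function $\psi(\lambda)=\lambda^{-1}\log\E e^{\lambda T}$ has derivative $\Ent f/(\lambda^2\E f)\le CN$. Put $t_N=\psi(N^{-1/2})\in[0,\bar t]$ and $\alpha_N=\alpha_0+t_N/N$. Then
\begin{equation}\label{eq:mgf}
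\E e^{\lambda(T-t_N)}\le e^{CN\lambda^2}\qquad(N^{-1/2}\le\lambda\le1).
\end{equation}
We may assume $C\ge\bar\alpha$. For $2C\sqrt N\le x\le\bar\alpha N$, Markov's inequality with $\lambda=x/(2CN)$ gives $\Prob(T\ge t_N+x)\le e^{-x^2/(4CN)}$. Smaller $x\ge0$ are covered by a constant prefactor. With \eqref{eq:poisson}, this is the upper bound.

At density $2\alpha_0$ the constraint hypergraph is subcritical. It is a forest with probability bounded below, and forests are satisfiable by (F2). So $\Prob(T\ge\alpha_0N)\ge c$, and $t_N\ge\alpha_0N-O(\sqrt N)$.

The variable $e^{(T-t_N)/\sqrt N}$ has mean one, and bounded second moment by \eqref{eq:mgf}. The Paley--Zygmund inequality gives
\[
\bar P(\alpha_NN-\sqrt N)=\Prob(T\ge t_N-\sqrt N)\ge c .
\]
By Chebyshev's inequality for the Poisson count, $P_{N,M_0}\ge c/2$ for $M_0=\lfloor\alpha_NN-C'\sqrt N\rfloor$ and a large constant $C'$. Monotonicity in $M$ and Lemma~\ref{lem:lower} now give the lower bound.
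\end{proof}

\subsection{Beyond the implication threshold}

\begin{proposition}\label{prop:imp}
If $\bar\alpha>\aimp$, then $P_{N,M}\le e^{-cN}$ for large $N$ and all $M\ge\bar\alpha N$.
\end{proposition}

\begin{proof}
This time choose $\alpha_0\in(\aimp,\bar\alpha)$. A \emph{chain} consists of distinct variables $v_0,\dots,v_n$, nonempty proper sets $B_0,\dots,B_n$, and steps with $s_j(B_{j-1})=B_j$, where each $s_j$ is realized from $v_{j-1}$ to $v_j$ by a constraint of $G$ at time $0$. We first show that a chain of length $cN$ exists with probability at least $1-e^{-cN}$, by depth-first search as in Ref.~\cite{KS}.

Let $u\ge0$ be a nonzero vector with $\Pi u=u/\aimp$, and set $u([q])=0$. Keep a stack of pairs $(v,B)$, each with weight $u(B)>0$. Whenever it is empty, insert such a pair with an unseen variable, and mark that variable as seen. In each round, pop the top pair $(v,B)$. Reveal the constraints at time $0$ that contain $v$ and otherwise contain only unseen variables. Discard all of them if there are more than $d_0$, or if two share a variable other than $v$. Otherwise mark their variables as seen, and push $(v',s(B))$ for each resulting step $s$ from $v$ to $v'$ with $u(s(B))>0$.

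Take $d_0$ large, and then $\delta$ small. In each of the first $\delta N$ rounds, the expected weight pushed is as close as we like to $(\alpha_0/\aimp)\,u(B)$. So the weight of the stack has bounded increments and a drift bounded below by a positive constant. By Azuma's inequality, the stack ends with linearly many entries, except with exponentially small probability. Each entry is a child of a variable on the current branch, and each variable has at most $kd_0$ children. That branch is the required chain.

Given such a chain, some pattern $(B_j;s_{j+1},\dots,s_{j+L+1})$ occurs for a set $\mathcal J$ of at least $c'N$ indices $j$. Write $B$ and $B'$ for its first and last sets. Form two probes at time $0$ from the path with these steps.
\begin{itemize}
\item The first is rooted at the start of the path, with a value in $B$. It forces the foot at the other end into $B'$.
\item The second is rooted at the end of the path, with a value outside $B'$. It forces the foot at the other end outside $B$.
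\end{itemize}
With probability bounded below, these two feet land on $v_{j+L+1}$ and $v_{j'}$ with $j,j'\in\mathcal J$ and $j'\ge j+L+1$. The chain then gives a contradiction at time $0$.

Let $W$ contain a large constant number of copies of this pair for each of the finitely many patterns. Whenever the chain exists, $\Prob(T(G+W)=0\mid G)>1-p_0$. If also $T(G)\ge h$, then the event in Lemma~\ref{lem:probe} occurs. Fix a large constant $h$, and then a small constant $\lambda\le1/h$. That lemma gives
\[
\Xi_N\le e^{\lambda h}+\tfrac12\Xi_N+e^{\lambda\bar t-cN},
\]
so $\Xi_N\le C$. Hence $\bar P(\bar\alpha N)=\Prob(T(G)\ge\bar t)\le Ce^{-\lambda\bar t}$, and \eqref{eq:poisson} finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Every assignment gives the same value to at least $N/q$ variables. By (F1), it violates a random constraint with probability at least some $c>0$. So $P_{N,M}\le q^N(1-c)^M$, which is exponentially small beyond a constant density $\alpha_{\max}$. Put $\alpha_*=\min\{\alpha_{\max},\aimp\}$. By Proposition~\ref{prop:imp}, $P_{N,M}$ is exponentially small at every fixed density above $\alpha_*$. Thus $\limsup\acrit(N)\le\alpha_*$.

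For any $\bar\alpha<\aimp$, the two bounds of Proposition~\ref{prop:quad} imply
\begin{equation}\label{eq:locate}
\alpha_N=\min\{\acrit(N),\bar\alpha\}+o(1).
\end{equation}
In particular, $\acrit(N)$ is bounded away from zero.

For the two bounds in (a) that involve $c_\eps$, monotonicity lets us assume that $\eps$ is small. Take $\bar\alpha=\alpha_*-\eps/4$. By \eqref{eq:locate}, $\acrit(N)-\eps\le\alpha_N$ for large $N$, which gives $P_{N,M}\ge c_\eps$. Now let $\alpha\ge\acrit(N)+\eps$. If $\alpha_N+\eps/2\le\bar\alpha$, use the upper bound of Proposition~\ref{prop:quad} at density $\alpha_N+\eps/2$. Otherwise $\alpha\ge\alpha_*+\eps/8$ for large $N$. In both cases $P_{N,M}\le e^{-c_\eps N}$. The bound $e^{-C\eps^2N}$ follows from Lemma~\ref{lem:lower}, started at density $\acrit(N)-\eps'$ with $\eps'=\min\{\eps,\frac12\liminf\acrit(N)\}$.

For (b), choose $\limsup\acrit(N)<\bar\alpha<\aimp$. Then $\alpha_N=\acrit(N)+o(1)$ by \eqref{eq:locate}. Proposition~\ref{prop:quad} gives everything except the upper bound for $\bar\alpha<\alpha\le\alpha_N+1$. That follows from monotonicity after decreasing $c$, because $\bar\alpha-\alpha_N$ is bounded below. \qed

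\section{Discussion}

For flexible CSPs, the two halves of the quadratic law have separate causes. Fluctuations in the number of isolated constraints can absorb $\eps N$ extra constraints at a price of $e^{-O(\eps^2N)}$, so the transition is never first order. Below $\aimp$, a single constraint rarely changes the lifetime by much, so no mechanism is cheaper in order of magnitude. Heuristically, the $p$-spherical model lacks any counterpart of the first effect, which fits the linear law found for it in Ref.~\cite{WH}. Our theorem does not cover that model or the perceptron.

The result also gives a test for replica calculations. If $Z$ counts the solutions of a finite-domain CSP, then $\psat\le\overline{Z^n}\le q^{nN}\psat$ for $n>0$. So $N^{-1}\log\overline{Z^n}$ converges as $n\to0$, uniformly in $N$. Under the hypotheses of Theorem~\ref{thm:main}(b), a jammed ansatz that is not of quadratic order at its threshold cannot be exact.

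Several questions remain. We have not shown that $N^{-1}\log\psat/(\alpha-\acrit)^2$ has a limit at the threshold, or that $\acrit(N)$ converges for every flexible template. When the threshold reaches $\aimp$, we prove exponential decay and exclude first order, but do not determine the order. Finally, templates that violate (F3) may freeze partially while remaining satisfiable. One such template is the equation $x+y+z=0$ on the nonzero elements of $\mathbb F_2^3$. There, we expect that $\Pi$ should be replaced by a matrix describing implications among the values that remain available.

\appendix

\section{Details of the Examples}\label{app}

\subsection{Checking flexibility}

Suppose that a template satisfies (F1) and that all its trees are satisfiable. By Lemma~\ref{lem:tree}, it has a self-supporting set. By (F1), no singleton is self-supporting. For a Boolean template, the whole domain is therefore the only self-supporting set. This gives (F2), and (F3) with $L=1$.

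Suppose instead that $\mathcal R$ is closed under applying any element of a transitive permutation group of $[q]$ to any one coordinate. Let $A$ be self-supporting, and fix $R$, $i$ and $a\in[q]$. Rename coordinate $i$ so that $a$ is sent into $A$, and apply the definition to the renamed relation. It follows that $R$ has a tuple with $a$ in position $i$ and all other entries in $A$. Again this gives (F2), and (F3) with $L=1$.

For hypergraph coloring, the relation consists of the nonconstant tuples, so (F1) and (F2) hold. A self-supporting set $A$ has at least two elements. All children of a root with value $a$ can take a value in $A\setminus\{a\}$, which gives (F3).

For a connected loopless graph $H$ on $[q]$ with an edge, the relation is its edge set, and (F1) and (F2) are immediate. A self-supporting set contains an edge. From any vertex there is a walk of length exactly $q$ that ends on this edge. Give each variable of depth $d$ the vertex reached after $d$ steps. This proves (F3) with $L=q$.

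\subsection{Proof of Corollary~\ref{cor}}

(a) All the listed templates satisfy (F1) and (F2), so they are flexible by the above. If each pair of coordinates of each relation takes all $q^2$ values, then $\Pi=0$. This covers every example except exact cover and $(2+p)$-SAT. For exact cover, each step sends $\{1\}$ to $\{0\}$ and $\{0\}$ to $\{0,1\}$, so $\Pi^2=0$.

In $(2+p)$-SAT, a constraint is a 3-clause with probability $p$ and a 2-clause otherwise. The row sums of $\Pi$ equal $1-p$, so $\aimp=1/(1-p)$. The proportion of 3-clauses concentrates exponentially around $p$. Conditioning on it and taking a first moment gives
\[
\limsup\acrit(N)\le\frac{\log2}{(1-p)\log(4/3)+p\log(8/7)} .
\]
This is less than $\aimp$ when $p\log(8/7)>(1-p)\log(3/2)$, which holds for $p\ge0.76$.

(b) If $H$ is not bipartite, then for some $\ell$ every two vertices are joined by a walk of length exactly $\ell$. Hence $\Pi^\ell=0$ and $\aimp=\infty$.

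If $H$ is bipartite, each step exchanges its two sides, and all row sums of $\Pi$ are at most $2$. So $\aimp=1/2$. Below density $1/2$ the random graph is a forest with probability bounded below. With Theorem~\ref{thm:main}(a), this gives $\acrit(N)\to1/2$.

Now let $2M/N\to1+u$ with $0<u<1$. By Britikov's formula \cite{Britikov}, the number of labeled forests with $N$ vertices and $M$ edges is asymptotic to
\[
\frac{N^{N-2}\,u^{-5/2}}{2^{N-M-1}(N-M-1)!}.
\]
Each has probability $M!/\binom N2^M$, and each maps to $H$. Stirling's formula gives
\[
\liminf\frac1N\log P_{N,M}\ge\frac{1+u}2\log(1+u)-\frac{1-u}2\log(1-u)-u=-\frac{u^3}6+O(u^5).
\]

(c) Theorem 1 of Ref.~\cite{BGT} states that $p(\alpha)$ exists for these models at every $\alpha>0$, when the variables of a constraint are drawn with replacement. The number of constraints with a repeated variable is binomial with bounded mean. It is zero with probability bounded below, and exceeds $\delta N/2$ with superexponentially small probability. So for every $\delta>0$,
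\[
p(\alpha+\delta)\le\liminf\frac1N\log P_{N,\lfloor\alpha N\rfloor}\le\limsup\frac1N\log P_{N,\lfloor\alpha N\rfloor}\le p(\alpha).
\]
If $\liminf\acrit(N)<\alpha<\alpha+\delta<\limsup\acrit(N)$, then Theorem~\ref{thm:main}(a) would give both $p(\alpha+\delta)<0$ and $p(\alpha+\delta)=0$. Hence $\acrit(N)$ converges. Inserting \eqref{eq:main} into the same inequalities and letting $\delta\to0$ gives the quadratic bounds on $p$. \qed

\end{document}
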